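# A Short Proof of the Dual Representation of Convex Risk Functions

Claude

*Autonomous unpublished manuscript*

We consider proper, lower semicontinuous, convex risk functions on a locally convex space of measurable functions paired with a space of measures. We give a short proof of the representation theorem of Ruszczyński and Shapiro, under its original assumptions and without the Fenchel–Moreau theorem. The epigraph is separated once, from a line segment chosen so that no strictly separating hyperplane can be vertical.

*Key words:* convex analysis; risk measures; conjugate duality; separation of convex sets

*MSC subject classification:* Primary: 90C48, 46N10; secondary: 90C15, 46A22

**1. Introduction.** A convex assessment of an uncertain cost can often be read as a worst expected cost over a family of probabilistic models, with a penalty attached to each model. This reading turns risk-averse optimization into a min-max problem. Our objective is to derive it by as direct an argument as possible.

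Let $(\Omega,\mathcal F)$ be a measurable space, and let the uncertain costs form a linear space $\mathcal X$ of measurable functions $X\colon\Omega\to\mathbb R$, ordered pointwise by $\succeq$. A *risk function* is a map $\rho\colon\mathcal X\to\overline{\mathbb R}$. The following properties are of interest, each required for all $X,Y\in\mathcal X$.

(A1) **Convexity:** $\rho((1-t)X+tY)\le(1-t)\rho(X)+t\rho(Y)$ for $0<t<1$.

(A2) **Monotonicity:** $\rho(Y)\ge\rho(X)$ whenever $Y\succeq X$.

(A3) **Translation equivariance:** $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$.

(A4) **Positive homogeneity:** $\rho(tX)=t\rho(X)$ for $t>0$.

Statements about (A3) presuppose that $\mathcal X$ contains the constants.

These axioms go back to Artzner et al. [1]. Dual representations were developed further by Delbaen [3], Föllmer and Schied [5], and Frittelli and Rosazza Gianin [6]. The key theorem of Ruszczyński and Shapiro [10, Theorem 2.2] gives the representation of a proper, lower semicontinuous, convex $\rho$ on paired locally convex spaces, and identifies the dual form of each of (A2)–(A4). It underlies their optimality and duality theory and is not affected by the corrigendum to [10].

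The proof in [10] obtains the representation by quoting the Fenchel–Moreau theorem, so most of the work lies there. The classical proof of that theorem separates a point from the epigraph of $\rho$ (Brezis [2], Ekeland and Temam [4], Rockafellar [8]). The resulting hyperplane may be vertical, and this is repaired by a second separation and a combination of the two hyperplanes. Simons [11, 12] avoids vertical hyperplanes by using seminorm estimates and his Hahn–Banach–Lagrange theorem. His proof is the closest to ours in purpose.

The contribution of this paper is a construction that needs neither the repair nor the estimates. From a point below the graph, move in a straight line toward the epigraph and stop at the first contact. Then lower that endpoint below the graph. The resulting segment misses the epigraph and ends directly underneath it, so a hyperplane strictly separating the two cannot be vertical. We know of no earlier use of this construction for this purpose, although it is elementary enough to have been noticed. The other ingredients are classical.

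Section 2 contains the theorem and its proof. In §3, we give two examples and compare the proof with earlier ones. The only tool used is the standard separation theorem, which we derive in §4 from the algebraic Hahn–Banach theorem.

**2. Dual representation of risk functions.** We work in the setting of [10, §2]. Let $\mathcal Y$ be a linear space of finite signed measures on $(\Omega,\mathcal F)$ such that each $X\in\mathcal X$ is $|\mu|$-integrable for each $\mu\in\mathcal Y$. Put

$$\langle\mu,X\rangle:=\int_\Omega X\,d\mu,\qquad \mathcal X_+:=\{X\in\mathcal X\colon X\succeq0\}.$$

We make two standing assumptions, both taken from [10].

(T) The space $\mathcal X$ carries a locally convex topology in which each continuous linear functional equals $\langle\mu,\cdot\rangle$ for some $\mu\in\mathcal Y$.

(C) A measure $\mu\in\mathcal Y$ with $\langle\mu,X\rangle\ge0$ for all $X\in\mathcal X_+$ is nonnegative.

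Everything below also applies to the pair $\mathcal L_p,\mathcal L_q$ with $1\le p<\infty$ and $1/p+1/q=1$, where the order is understood almost everywhere and measures are identified with their densities.

A risk function is *proper* if it never takes the value $-\infty$ and the set $\operatorname{dom}(\rho):=\{X\colon\rho(X)<+\infty\}$ is nonempty. Define

$$\rho^*(\mu):=\sup_{X\in\mathcal X}\{\langle\mu,X\rangle-\rho(X)\},\qquad \mathcal A:=\{\mu\in\mathcal Y\colon\rho^*(\mu)<+\infty\}.\tag{2.1}$$

If $\rho$ is proper, then $\rho^*>-\infty$, and so $\rho^*$ is finite on $\mathcal A$.

We use the following geometric form of the Hahn–Banach theorem (see Rudin [9, Theorem 3.4(b)], or §4 below).

THEOREM 2.1 (SEPARATION). *Let $K$ and $E$ be disjoint nonempty convex sets in a real locally convex space, with $K$ compact and $E$ closed. Then some continuous linear functional $\ell$ satisfies $\ell(k)<\ell(e)$ for all $k\in K$ and $e\in E$.*

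The next statement is [10, Theorem 2.2] in full.

THEOREM 2.2 (RUSZCZYŃSKI–SHAPIRO). *Assume* (T) *and* (C). *Every proper, lower semicontinuous, convex function $\rho\colon\mathcal X\to\overline{\mathbb R}$ satisfies*

$$\rho(X)=\sup_{\mu\in\mathcal A}\{\langle\mu,X\rangle-\rho^*(\mu)\},\qquad X\in\mathcal X.\tag{2.2}$$

*For such a function:*

(i) (A2) *is equivalent to nonnegativity of all $\mu\in\mathcal A$;*

(ii) (A3) *is equivalent to $\mu(\Omega)=1$ for all $\mu\in\mathcal A$;*

(iii) (A4) *is equivalent to the identity*

$$\rho(X)=\sup_{\mu\in\mathcal A}\langle\mu,X\rangle,\qquad X\in\mathcal X.\tag{2.3}$$

PROOF. The inequality "$\ge$" in (2.2) follows from (2.1). For the opposite one, fix $X_0\in\mathcal X$ and a real number $r<\rho(X_0)$. The epigraph

$$E:=\{(X,u)\in\mathcal X\times\mathbb R\colon u\ge\rho(X)\}$$

is nonempty, closed, and convex, and does not contain $P:=(X_0,r)$.

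Move along a segment from $P$ to any point of $E$. Since $E$ is closed, there is a first point $(Y,a)$ of $E$ on the way. Choose a real number $s<\rho(Y)$, so that $s<a$, and let $K$ be the closed segment from $P$ to $(Y,s)$. Then $K$ misses $E$. Indeed, $(Y,s)\notin E$, and for $0\le t<1$ the point $(1-t)P+t(Y,s)$ lies at or directly below the point $(1-t)P+t(Y,a)$, which is outside $E$.

Let $\ell$ separate $K$ from $E$ as in Theorem 2.1. From $\ell(Y,s)<\ell(Y,a)$ we get $\ell(0,1)>0$. Dividing by this number and using (T), we may write $\ell(X,u)=u-\langle\mu,X\rangle$ with $\mu\in\mathcal Y$. Since $P\in K$,

$$r-\langle\mu,X_0\rangle<\rho(X)-\langle\mu,X\rangle\qquad\text{for all }X\in\operatorname{dom}(\rho).$$

Hence $\rho^*(\mu)\le\langle\mu,X_0\rangle-r$. That is, $\mu\in\mathcal A$ and $\langle\mu,X_0\rangle-\rho^*(\mu)\ge r$. As $r<\rho(X_0)$ was arbitrary, (2.2) is proved.

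Assertions (i) and (ii) are instances of one equivalence. For $D\in\mathcal X$ and $b\in\mathbb R$,

$$\rho(X+D)\le\rho(X)+b\quad\forall X\in\mathcal X\qquad\Longleftrightarrow\qquad\langle\mu,D\rangle\le b\quad\forall\mu\in\mathcal A.\tag{2.4}$$

The right side implies the left by (2.2). If the left side holds, substituting $X+D$ for $X$ in (2.1) gives $\rho^*(\mu)\ge\rho^*(\mu)+\langle\mu,D\rangle-b$, and for $\mu\in\mathcal A$ we can cancel $\rho^*(\mu)$.

(i) Take $b=0$ and let $D$ range over $-\mathcal X_+$. The left side of (2.4) is then (A2). The right side says that each $\mu\in\mathcal A$ is nonnegative on $\mathcal X_+$, which by (C) means that it is a nonnegative measure.

(ii) Take $D\equiv b$ and let $b$ range over $\mathbb R$. The left side of (2.4) is then (A3), because the inequality for $-b$ at $X+b$ is the reverse of the inequality for $b$ at $X$. The right side says that $b\mu(\Omega)\le b$ for all real $b$, that is, $\mu(\Omega)=1$.

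(iii) Under (A4), substituting $2X$ for $X$ in (2.1) gives $\rho^*=2\rho^*$. Thus $\rho^*=0$ on $\mathcal A$, and (2.2) becomes (2.3). Conversely, the right side of (2.3) is positively homogeneous. □

The proof of (2.2) uses the measures only as linear functionals. It therefore also proves the Fenchel–Moreau identity $\rho=\rho^{**}$ for proper, lower semicontinuous, convex functions on any real locally convex space, Hausdorff or not.

REMARK 2.1. The second half of the proof rearranges known facts. Equivalence (2.4) expresses that the recession function of $\rho$ is the support function of $\mathcal A$; see Rockafellar [8, Theorems 8.5 and 13.3] for $\mathbb R^n$. The scaling argument in (iii) is also standard (cf. [8, §13]). Here they replace the two separate limiting arguments in [10] and the fact about conjugates of homogeneous functions quoted there.

**3. Examples and relation to earlier proofs.**

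**3.1. The role of the segment.** The following examples are not needed for the proof, but they explain the construction. In both, $\Omega$ is a single point, so that $\mathcal X=\mathcal Y=\mathbb R$.

EXAMPLE 3.1 (A POINT IS NOT ENOUGH). Let $\rho(x)=0$ for $x\le0$ and $\rho(x)=+\infty$ for $x>0$, and let $P=(1,1)$. We need a slope $\mu$ with $\mu-\rho^*(\mu)\ge1$, that is, $\mu\ge1$.

No single point $(x,u)\notin E$ forces its separating lines to have such a slope. If $x>0$, a vertical line separates it from $E$, and if $x\le0$, a horizontal line does. Our construction, aimed at $(0,0)$ and with $s=-1$, gives the segment from $(1,1)$ to $(0,-1)$. Every line strictly separating this segment from $E$ has a finite slope $\mu>1$.

EXAMPLE 3.2 (STOPPING AT THE FIRST CONTACT). Let $\rho(x)=x^2$ and $P=(0,-1)$, and aim at $(3,9)$. If we go all the way and lower the endpoint to $(3,8)$, the resulting segment contains the point $(1,2)$ of $E$. Stopping at the first contact is what makes every choice of $s<\rho(Y)$ work.

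**3.2. Comparison of the arguments.** In the classical proof ([2, Proposition 1.10 and Theorem 1.11], [4, Chapter I, Proposition 3.1]), one separates $P$ from $E$ by a functional $\ell$ and lets the height tend to infinity to obtain $\ell(0,1)\ge0$. Equality can occur when $\rho(X_0)=+\infty$. To cover this possibility, one performs another separation at a point of $\operatorname{dom}(\rho)$ and checks that it yields an affine minorant of $\rho$. One then combines that minorant with $\ell$, using a sufficiently large or small parameter.

In §2, the sign argument, the second separation, and the combination are replaced by the choice of $K$ and the single inequality $\ell(Y,s)<\ell(Y,a)$. Points inside and outside the domain are treated alike. Separating a segment requires no deeper tool than separating a point, since it amounts to separating $0$ from the closed convex set $E-K$.

Simons' proof [12, Theorem 6.1], which simplifies his argument in [11], also needs just one Hahn–Banach step. It first derives global lower estimates for the function in terms of continuous seminorms, and then applies the Hahn–Banach–Lagrange theorem to the function. The preparation in §2 involves no estimates and does not even use convexity. It rests on two facts: a nonempty closed subset of $[0,1]$ has a least element, and a point outside an epigraph stays outside when lowered.

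**4. Separation of convex sets.** For completeness, we derive Theorem 2.1 from the algebraic Hahn–Banach theorem in the following form: *every real-valued sublinear function on a real vector space majorizes a linear functional* (see [9, Theorem 3.2]). The argument is not new. The auxiliary function is the one used in Pták's proof [7] of the Mazur–Orlicz theorem.

PROOF OF THEOREM 2.1. The set $C:=E-K$ is nonempty and convex, and $0\notin C$. It is closed because $E$ is closed and $K$ is compact. By local convexity, there is a continuous seminorm $q$ with $q\ge1$ on $C$. Define

$$p(v):=\inf\{q(v+tc)-t\colon t>0,\ c\in C\}.$$

The triangle inequality gives $p\ge-q$, and letting $t\downarrow0$ gives $p\le q$. Rescaling $t$ shows that $p$ is positively homogeneous. It is subadditive because $q$ is subadditive and $t_1c_1+t_2c_2\in(t_1+t_2)C$ for $t_1,t_2>0$ and $c_1,c_2\in C$.

Take a linear functional $\ell\le p$. Then $|\ell|\le q$, so $\ell$ is continuous. For $c\in C$, we have $-\ell(c)\le p(-c)\le-1$. Thus $\ell(e)-\ell(k)\ge1$ for all $e\in E$ and $k\in K$. □
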